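# The Gap Between the Oracle Bayesian Cramér–Rao Bound and the MMSE for Arbitrary Dictionaries and Independent Amplitudes

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Bayesian Cramér–Rao bound (BCRB) with known support is a common benchmark in noisy compressed sensing. For non-Gaussian amplitudes it is not attained. We determine its distance to the minimum mean squared error (MMSE) for arbitrary deterministic dictionaries, assuming independent amplitudes and Gaussian noise. Let $C$ be the BCRB matrix. (i) For every prior with finite Fisher information and finite moments of all orders, the MMSE matrix exceeds $C$ by $C\,\mathrm{diag}(\omega(C_{ii}))\,C$, up to factors that depend only on the prior. Here $\omega$ is a modulus of smoothness of the score. (ii) For generalized normal priors of shape $\beta>1/2$, $\beta\ne2$, we find the exact asymptotic gap as $\max_iC_{ii}\to0$, uniformly over dimensions and dictionaries. Its constant is that of a scalar Gaussian channel, and its order changes at $\beta=3/2$. (iii) For $\beta\le1/2$, the Fisher information is infinite and the BCRB vanishes. A self-consistent replacement bounds the MMSE for every dictionary, and determines it up to constants for balanced dictionaries, such as those with a circulant Gram matrix.

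## I. INTRODUCTION

Sparse estimators are often compared with an oracle that knows the support of the signal. The oracle's optimal error has no closed form for non-Gaussian amplitudes, so it is usually replaced by the van Trees bound [2]. The value of the comparison depends on how close this bound is to the truth.

Boyer, Couillet, Fleury and Larzabal [1] computed the large-system limits of the oracle BCRB and of the oracle linear MMSE (LMMSE) error for generalized normal amplitudes. The MMSE lies between the two. They can differ by 3 dB for the Laplacian prior, and by an unbounded factor as $\beta\downarrow1/2$. The position of the MMSE in this interval was left open.

Three lines of work bear on the question.

- For large random dictionaries, the problem decouples into scalar Gaussian channels. This was predicted in [3] and proved for Gaussian and some related ensembles in [4], [5]. The proofs use the randomness of the dictionary.
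- For a fixed number of parameters, the gap is the subject of the second-order efficiency theory of Fisher, Rao and Efron [6], [7]. Densities with cusps are treated in [8], [9], and tighter Bayesian bounds in [10].
- For deterministic designs of growing dimension, asymptotic normality of estimators or posteriors is known under growth or regularity conditions [11]–[14]. These are first-order results.

We prove a second-order theory that requires no randomness, incoherence or relation between the dimensions. Theorem 3.4 gives the order of the gap at every noise level, for priors with finite Fisher information and all moments. Theorem 4.3 gives the exact constant for generalized normal priors with $\beta>1/2$, when all $C_{ii}$ are small. For unit-variance Laplacian amplitudes, it says that the MMSE matrix is

$$\Sigma=C+\Big(4\sqrt{2/\pi}+o(1)\Big)\,C\,\mathrm{diag}\big(\sqrt{C_{ii}}\big)\,C\qquad\text{as }\max_iC_{ii}\to0,$$

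in the sense of quadratic forms. Thus scalar decoupling holds to second order even for highly coherent dictionaries. Theorem 5.2 treats $\beta\le1/2$. To our knowledge, these dimension-free results are new.

Several tools are borrowed. The lower bounds of Sections III and IV use the covariance inequality, with test functions of Bhattacharyya and Bobrovsky–Zakai type [2]. The upper bounds use Le Cam's one-step correction, leave-one-out arguments as in [13], and smoothing of the score at the scale of the error, as in the one-dimensional work [15]. We also use the partition theorem of Marcus, Spielman and Srivastava [16].

Section II sets up the model. Sections III, IV and V prove the three theorems. Section VI applies them to random dictionaries and to finite-rate-of-innovation (FRI) signals.

## II. THE ORACLE FRAMEWORK

Once the support is given, the measurements are

$$y=H\theta+n,\qquad n\sim\mathcal N(0,\sigma^2I_M),\quad\sigma>0,$$

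where $H$ contains the $K$ active columns of the dictionary. We make the following assumptions.

- $A_1$. The amplitudes $\theta_i$ are independent of each other and of $n$. They have a common density $p$ with mean 0, variance 1 and finite moments of all orders. Unequal scales can be absorbed into $H$.
- $A_2$. $H$ is any known real $M\times K$ matrix.
- $A_3$ (Sections III and IV). The density $p$ is absolutely continuous and non-Gaussian. Its score $\psi=-p'/p$ satisfies $J=\mathbb E\psi(\theta_1)^2<\infty$.

Define

$$Q=H^TH/\sigma^2,\qquad \Sigma=\mathbb E\,\mathrm{Cov}(\theta\mid y),\qquad C=(Q+JI)^{-1},\qquad c_i=C_{ii}.$$

The BCRB and the LMMSE estimator give $C\preceq\Sigma\preceq(Q+I)^{-1}$.

The generalized normal prior is $p(x)\propto e^{-|x/a|^\beta}$, with $a^2=\Gamma(1/\beta)/\Gamma(3/\beta)$. Its Fisher information is finite exactly when $\beta>1/2$, and then equals the factor $g_\beta\mathrm{SDR}_\beta$ of [1].

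Throughout, $X\sim p$ and $Z,Z'\sim\mathcal N(0,1)$ are independent, and $\gamma_r$ is the density of $rZ$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable, with $\|f\|_2=\|f(X)\|_2$. The symbols $\lesssim$ and $\asymp$ hide constants that never depend on $H,\sigma,M,K$. We often use Stein's identity $\mathbb E[\psi(X)f(X)]=\mathbb Ef'(X)$.

## III. THE GAP FOR AN ARBITRARY DICTIONARY

### A. An exact expression

Put $\xi=(\theta,n/\sigma)$. Let $p_j,\psi_j,J_j$ be the density, score and Fisher information of $\xi_j$, so that $J_j\ge1$. Extend $C$ to

$$\bar C=\begin{bmatrix}I\\-H/\sigma\end{bmatrix}C\begin{bmatrix}I\\-H/\sigma\end{bmatrix}^T,$$

whose entries are still written $C_{ij}$. Moving $\xi$ along a column of $\bar C$ does not change $y$. Since $\bar C\,\mathrm{diag}(J_j)\,\bar C=\bar C$, we have, for $i,k\le K$,

$$\|\bar C\|\le1,\qquad\sum_jJ_jC_{ij}^2=c_i,\qquad C_{ik}^2\le c_ic_k.\tag{1}$$

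A direct computation also gives

$$(CH^Ty/\sigma^2)_i=\theta_i-\sum_jC_{ij}J_j\xi_j.\tag{2}$$

Let $\varphi(x)=\psi(x)-Jx$, applied entrywise, and $\Xi=\mathbb E\,\mathrm{Cov}(\varphi(\theta)\mid y)$.

*Lemma 3.1:* $\Sigma=C+C\,\Xi\,C$.

**Proof.** Put $S_i=\sum_jC_{ij}\psi_j(\xi_j)$. Integration by parts along the columns of $\bar C$ gives $\mathbb E[S\mid y]=0$. Also $\mathrm{Cov}(S)=C$, and $S$ is uncorrelated with $\varphi(\theta)$ because $\mathbb E\psi\varphi=0$. By (2),

$$\theta-\mathbb E[\theta\mid y]=S-C\big(\varphi(\theta)-\mathbb E[\varphi(\theta)\mid y]\big),$$

and the two terms are uncorrelated. ∎

We shall bound $\Xi$ through

$$2\,\mathbb E[T\,b^T\varphi(\theta)]-\mathbb ET^2\ \le\ b^T\Xi b\ \le\ \mathrm{Var}\big(b^T\varphi(\theta)-F(y)\big).\tag{3}$$

This holds for all square-integrable $F(y)$ and $T$ with $\mathbb E[T\mid y]=0$.

### B. Approximation of the score

Define

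$$\omega(s)=\inf_{f\ \text{Lipschitz}}\Big\{\|\psi-f\|_2^2+s\,\mathrm{Var}f'(X)\Big\}.$$

This function is concave and nondecreasing, and $\omega(0+)=0$.

Moreover $\omega(1)>0$. Otherwise some $f_k\to\psi$ with $f_k'\to J$ in $L^2(p)$, so $\psi$ is affine on each component of $\{p>0\}$. Such a density cannot vanish continuously at a finite endpoint, so it would be Gaussian. By concavity, $\omega(s)\gtrsim s$ on $(0,1]$.

*Lemma 3.2:* Let $0<r\le1$ and $k=\omega(r^2)$. There is a bounded function $f$ such that, for all real $t$,

$$\|f(X+t)-\psi(X)\|_2\lesssim\sqrt k\,(1+|t|/r)^2.$$

**Proof.** Choose $f_0$ within a factor 2 of the infimum, and put $e=\psi-f_0$. Since $\mathbb Ef_0'=\mathbb E\psi f_0=O(1)$ and $r^2\lesssim k$, we have $\|e\|_2\lesssim\sqrt k$ and $\|f_0'\|_2\lesssim\sqrt k/r$.

Let $f$ be $f_0$ clipped to $[-1/r,1/r]$. Stein's identity gives

$$\mathbb Ef^4\le\mathbb Ef_0f^3=3\mathbb Ef^2f'-\mathbb Eef^3\le\|f^2\|_2\big(3\|f_0'\|_2+\|e\|_2/r\big).$$

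Hence $\|f^2\|_2\lesssim\sqrt k/r$ and $\Pr(|f_0|\ge1/r)\lesssim r^2k$. For $d=f_0-f$, it follows that

$$\mathbb Ed^2\le\mathbb Ef_0d=\mathbb Ed'-\mathbb Eed\lesssim k+\sqrt k\,\|d\|_2.$$

Therefore $\|\psi-f\|_2\lesssim\sqrt k$ and $\|f'\|_2+\|f\psi\|_2\lesssim\sqrt k/r$.

Now use norms in $L^2(dx)$. The function $u=\sqrt p$ has weak derivative $u'=-\psi u/2$. For $v=fu$, we have $\|v-\psi u\|\lesssim\sqrt k$ and $\|v'\|\lesssim\sqrt k/r$. Thus $\|u'(\cdot+t)-u'\|\lesssim\sqrt k(1+|t|/r)$. Consequently, the remainder $R_t=u(\cdot+t)-u-tu'(\cdot+t)$ has norm $\lesssim\sqrt k\,|t|(1+|t|/r)$. Finally,

$$f(\cdot+t)u-\psi u=\big(v(\cdot+t)-\psi u\big)-t\,(fu')(\cdot+t)-f(\cdot+t)R_t,$$

and each term satisfies the required bound. ∎

### C. Functions of a pilot estimate

Fix a set $\mathcal I$ of amplitude indices and scales $r_i\in(0,1]$. Write $\langle t\rangle_i=(1+|t|/r_i)^q$, where the fixed exponent $q$ may increase from line to line. A *pilot error* is a vector of the form

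$$\Delta_i=\sum_jP_{ij}\zeta_j\quad(i\in\mathcal I),\qquad\zeta_j=J_j\xi_j+\mathbf 1_{j\in\mathcal I}\,\tilde\varphi\big(\theta_j+(P^0\xi)_j\big),\tag{4}$$

with the following properties.

- $P_{ii}=0$, $\|P\|\lesssim1$, and row $i$ of $P$ has norm $\lesssim r_i$.
- $\|P^0\|\lesssim1$, and the columns of $P^0$ indexed by $\mathcal I$ vanish.
- Either $\tilde\varphi=0$, or $p$ is symmetric and $\tilde\varphi$ is a fixed odd function in $C_c^\infty$.

Then $\Delta_i$ is centered and independent of $\theta_i$. For $j\in\mathcal I$, it depends on $\theta_j$ only through $P_{ij}\zeta_j$. The constants below may depend on $q$, $\tilde\varphi$ and the bounds just listed.

*Lemma 3.3:*

(a) $\mathbb E|\Delta_i|^m\lesssim r_i^m$ for every fixed $m$.

(b) If $|h_i'(t)|+r_i|h_i''(t)|\le a_i\langle t\rangle_i$, then $\mathrm{Var}\sum_ih_i(\Delta_i)\lesssim\sum_ia_i^2$.

(c) Suppose that $\mathbb EV_i(X,t)=0$ and $\|V_i(X,t)\|_2+r_i\|\partial_tV_i(X,t)\|_2\le a_i\langle t\rangle_i$ for all $t$. Put $V_i=V_i(\theta_i,\Delta_i)$ and $D_jV_i=V_i-V_i(\theta_i,\Delta_i-P_{ij}\zeta_j)$. Then, for distinct $i,j\in\mathcal I$,

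$$\mathbb EV_iV_j=\mathbb E[D_jV_i\,D_iV_j],\qquad\|D_jV_i\|_2\lesssim a_i|P_{ij}|/r_i,\tag{5}$$

and $\mathbb E(\sum_iV_i)^2\lesssim\sum_ia_i^2$.

**Proof.** We first note that, for continuous square-integrable $F$ and fixed $m$,

$$\mathrm{Var}F(\xi)\lesssim\mathbb E\sum_l\sup_t\frac{(F(\xi+te_l)-F(\xi))^2}{(1+|t|)^{2m}}.\tag{6}$$

In one dimension, let $W(x)$ be the supremum at $x$. Then $\mathrm{Var}F\le\mathbb E(F(\xi)-F(x))^2\le W(x)\,\mathbb E(1+|\xi-x|)^{2m}$. Divide by the last factor and average over $x$. The Efron–Stein inequality [17] extends this to any dimension.

For arbitrary numbers $t_l$, consider the matrix

$$\Lambda_{il}=\frac{\Delta_i(\xi+t_le_l)-\Delta_i(\xi)}{(1+|t_l|)^2}.$$

It equals $P$ times the analogous matrix for $\zeta$. The first-order Taylor part of the latter has bounded norm. Its remainder is dominated entrywise by a multiple of $(\mathbf 1_{j=l}+P^0_{jl})^2$, which has bounded row and column sums. By Schur's test, $\|\Lambda\|\lesssim1$ and row $i$ of $\Lambda$ has norm $\lesssim r_i$, for every $\xi$ and $(t_l)$.

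(a) Inequality (6) gives $\mathrm{Var}(\Delta_i^m)\lesssim r_i^2\,\mathbb E\Delta_i^{2m-2}+r_i^{2m}$. Use $\mathbb E\Delta_i=0$ and induction on $m$.

(b) Up to a power of $1+|t_l|$, the $l$-th increment of $\sum_ih_i(\Delta_i)$ is at most a constant times

$$\Big|\sum_i\Lambda_{il}h_i'(\Delta_i)\Big|+\sum_ia_i\langle\Delta_i\rangle_i\,\Lambda_{il}^2/r_i.$$

By Cauchy–Schwarz, the square of the second sum is $\lesssim\sum_ia_i^2\langle\Delta_i\rangle_i^2\Lambda_{il}^2/r_i^2$. The squares of both terms therefore sum over $l$ to $\lesssim\sum_ia_i^2\langle\Delta_i\rangle_i^2$. Apply (6) and (a).

(c) Both $V_i$ and $D_jV_i$ have mean zero in $\theta_i$, given the other variables. Moreover, $V_i-D_jV_i$ does not depend on $\theta_j$. This proves the identity in (5), a discrete form of Skorokhod's isometry. The norm bound follows from the mean value theorem and (a), and likewise $\|V_i\|_2\lesssim a_i$. Now sum, using $\sum_jP_{ij}^2\lesssim r_i^2$. ∎

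### D. The two-sided bound

**Theorem 3.4:** Assume $A_1$–$A_3$, and let $D=\mathrm{diag}(\omega(c_i))$. There is a constant $A_p$, depending only on $p$, such that

$$\tfrac12\,CDC\ \preceq\ \Sigma-C\ \preceq\ A_p\,CDC.$$

If $p$ is symmetric, the factor $1/2$ can be replaced by 1.

**Proof.** By Lemma 3.1, it suffices to compare $\Xi$ with $D$.

*1) Lower bound.* Give pairs of functions the squared norm $\|\rho\|_2^2+\|\eta\|_2^2/s$. Project $(\psi,0)$ onto the closure of the pairs $(f,s(f'-\mathbb Ef'))$ with $f$ Lipschitz, and call the residual $(\rho,-\eta)$. Then

$$\mathbb E\eta=0,\qquad\mathbb E\rho f=\mathbb E\eta f',\qquad\mathbb E\psi\rho=\|\rho\|_2^2+\|\eta\|_2^2/s=\omega(s).$$

Taking $f=1$ and $f=x$ gives $\mathbb E\rho=0$ and $\mathbb E\varphi\rho=\omega(s)$.

Let $(\rho_i,\eta_i)$ correspond to $s_i=c_i/2$, and put

$$T=\sum_ib_i\Big[\rho_i(\theta_i)+\frac{\eta_i(\theta_i)}{c_i}\sum_{j\ne i}C_{ij}\psi_j(\xi_j)\Big].$$

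For $F\in C_c^\infty$, the expectation of the $i$-th bracket times $F(y)$ is $c_i^{-1}\mathbb E[\eta_i\,(\bar C\nabla_\xi F(y))_i]=0$. Hence $\mathbb E[T\mid y]=0$.

The double sum in $T$ is orthogonal to every function of a single coordinate. In its second moment, the pair $(i,j)$ correlates only with $(i,j)$ and $(j,i)$. Thus, by (1),

$$\mathbb ET^2\le\sum_ib_i^2\big(\|\rho_i\|_2^2+2\|\eta_i\|_2^2/c_i\big)=\sum_ib_i^2\omega(s_i)=\mathbb E[T\,b^T\varphi(\theta)].$$

Apply (3) and $\omega(c_i/2)\ge\omega(c_i)/2$.

If $p$ is symmetric, uniqueness of the projection makes $\eta_i$ even. Then $\mathbb E\eta_i\psi=0$, the reversed pairs contribute nothing, and we can take $s_i=c_i$.

*2) Upper bound.* Take $\mathcal I=\{i:c_i\le1/(2J)\}$, $r_i=\sqrt{c_i}$, $\tilde\varphi=0$, and

$$P_{ij}=-C_{ij}/(1-Jc_i)\qquad(j\ne i).\tag{7}$$

By (1), this defines a pilot error. By (2), $\theta_i+\Delta_i$ is a function of $y$.

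Put $k_i=\omega(c_i)$. Let $f_i$ be given by Lemma 3.2, and set $g_i=f_i*\gamma_{r_i}$. The derivatives of $\gamma_{r_i}$ integrate to zero, so

$$\|g_i(X+t)-\psi(X)\|_2+r_i\|g_i'(X+t)\|_2+r_i^2\|g_i''(X+t)\|_2\lesssim\sqrt{k_i}\,\langle t\rangle_i.\tag{8}$$

Estimate $\varphi(\theta_i)$ by $g_i(\theta_i+\Delta_i)-J(\theta_i+\Delta_i)$. The error is $V_i(\theta_i,\Delta_i)+h_i(\Delta_i)$, where

$$V_i(x,t)=\psi(x)-g_i(x+t)+\mathbb Eg_i(X+t),\qquad h_i(t)=Jt-\mathbb Eg_i(X+t).\tag{9}$$

Stein's identity gives

$$h_i'(t)=\mathbb E\big[\psi(X)\big(\psi(X)-g_i(X+t)\big)\big].\tag{10}$$

By (8), Lemma 3.3 applies to $b_iV_i$ and $b_ih_i$ with $a_i\lesssim|b_i|\sqrt{k_i}$.

For $i\notin\mathcal I$, estimate $\varphi(\theta_i)$ by zero. These errors are independent, with variance $\|\varphi\|_2^2\lesssim\omega(c_i)$. Inequality (3) now gives $b^T\Xi b\lesssim\sum_ib_i^2\omega(c_i)$. ∎

*Remark 3.5:* The constants do not depend on the support. Theorem 3.4 can therefore be averaged over any support distribution, which locates the MMSE relative to the global bound of [1].

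## IV. THE EXACT SECOND-ORDER TERM

Let $p$ be generalized normal with $\beta>1/2$, $\beta\ne2$. Its score is $\psi(x)=\beta a^{-\beta}\mathrm{sgn}(x)|x|^{\beta-1}$. Define $\Omega$, $\alpha$ and $d_\beta$ by Table I, and put

$$\kappa_\beta=\tfrac12\,d_\beta\,\mathbb E|Z-Z'|^\alpha.$$

**Table I. Second-order regimes**

| Shape | $\Omega(s)$ | $\alpha$ | $d_\beta$ |
|---|---|---|---|
| $1/2<\beta<3/2$ | $s^{\beta-1/2}$ | $2\beta-1$ | $p(0)\int(\psi(x+1)-\psi(x))^2dx$ |
| $\beta=3/2$ | $s\log(e/s)$ | $2$ | $9p(0)/(16a^3)$ |
| $\beta>3/2$ | $s$ | $2$ | $\mathrm{Var}\,\psi'(X)$ |

For the Laplacian prior, $J=2$ and $\kappa_1=4\sqrt{2/\pi}$.

### A. Two preliminary lemmas

*Lemma 4.1:*

(a) For some $q$ and all $0<r\le1$, $t\in\mathbb R$, we have $\|\psi(X+t)-\psi(X)\|_2^2\lesssim\Omega(r^2)(1+|t|/r)^q$.

(b) As $r\to0$, $\mathrm{Var}[\psi(X+rz)-\psi(X+rz')]/\Omega(r^2)\to d_\beta|z-z'|^\alpha$.

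(c) As $t\to0$, both $-p'(X+t)/p(X)$ and $t^{-1}(p(X-t)/p(X)-1)$ tend to $\psi(X)$ in $L^2$.

**Proof.** (a) For $|t|\le1$, the region $|x|\le2|t|$ contributes $O(|t|^{2\beta-1})$. Elsewhere the increment is $O(|t||x|^{\beta-2})$. The total is $O(\Omega(t^2))$. For $|t|>1$, the growth is polynomial. Concavity of $\Omega$ gives the claim.

(b) For $\beta<3/2$, substitute $x=ru$ and use dominated convergence. For $\beta=3/2$, the region $|x|\lesssim r$ contributes $O(r^2)$. Elsewhere the increment is $r(z-z')\psi'(x)(1+O(r/|x|))$, which gives the logarithm. In both cases the squared mean is $O(r^2)$, because $\frac{d}{dt}\mathbb E\psi(X+t)=\mathbb E\psi(X)\psi(X+t)$ is locally bounded. For $\beta>3/2$, the difference quotients converge to $\psi'$ in $L^2(p)$.

(c) For the first limit, use continuity of translations in $L^2(dx)$ near the origin and dominated convergence elsewhere. Integration in $t$ gives the second. ∎

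*Lemma 4.2:* For each integer $m\ge2$ there is $\delta_m>0$ with the following property. Let $B=Q+\sum_{i\in G}v_iv_i^T\succ0$, with $Q\succeq0$ and $v_i^TB^{-1}v_i\le\delta_m$. Then there are a partition $G_1,\dots,G_m$ of $G$ and matrices $Q_l\succeq0$ summing to $Q$ such that

$$B/(2m)\preceq Q_l+\sum_{i\in G_l}v_iv_i^T\preceq2B/m.$$

**Proof.** Corollary 1.5 of [16] concerns vectors with $\sum u_iu_i^T=I$ and $\|u_i\|^2\le\delta$. It partitions them into $m$ classes, each with $\|\sum u_iu_i^T\|\le(m^{-1/2}+\sqrt\delta)^2$. Write $Q$ as a sum of sufficiently small rank-one terms, normalize by $B^{-1/2}$, and apply this result. For small $\delta$, each class has norm at most $1/m+1/(2m^2)$. Subtracting the other classes from $I$ gives the lower bound. ∎

### B. Decoupling for every dictionary

**Theorem 4.3:** Let the prior be generalized normal with $\beta>1/2$, $\beta\ne2$, and put $D=\mathrm{diag}(\Omega(c_i))$. For every $\varepsilon>0$ there is $\delta_0=\delta_0(\beta,\varepsilon)>0$ such that, for all $M,K,H,\sigma$ with $\max_ic_i\le\delta_0$,

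$$(\kappa_\beta-\varepsilon)\,CDC\ \preceq\ \Sigma-C\ \preceq\ (\kappa_\beta+\varepsilon)\,CDC.$$

**Proof.** Put $\delta=\max_ic_i$, $r_i=\sqrt{c_i}$ and $k_i=\Omega(c_i)$. Normalize $b$ by $\sum_ib_i^2k_i=1$. We show that $b^T\Xi b\to\kappa_\beta$ as $\delta\to0$. Every $o(1)$ below is uniform in $b$ and in the model.

*1) Lower bound for $\beta\ge3/2$.* The proof of Theorem 3.4 gives $\Xi\succeq\mathrm{diag}(\omega(c_i))$. For bounded, centered, Lipschitz $\eta$ and Lipschitz $f$,

$$\mathbb E\psi'\eta=\mathbb E[(\psi-f)(\psi\eta-\eta')]+\mathbb E[(f'-\mathbb Ef')\eta].$$

By Cauchy–Schwarz,

$$\omega(s)\ge\frac{(\mathbb E\psi'\eta)^2}{\|\psi\eta-\eta'\|_2^2+\|\eta\|_2^2/s}.$$

For $\beta>3/2$, fix $\eta$ close to $\psi'-J$ and let $s\to0$. For $\beta=3/2$, take $\eta(x)=\psi'(\max(|x|,\sqrt s))$ minus its mean. Then $\mathbb E\psi'\eta\sim\|\eta\|_2^2\sim d_\beta\log(1/s)$, while $\|\psi\eta-\eta'\|_2^2=O(1/s)$. In both cases, $\liminf\omega(s)/\Omega(s)\ge d_\beta=\kappa_\beta$.

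*2) Lower bound for $\beta<3/2$.* We first construct a test function in $L^2(dx\otimes\gamma_1(z)dz)$. Let

$$U(x,z)=\psi(x)-(\psi*\gamma_1)(x-z).$$

Expressing its norm through increments of $\psi$ gives $p(0)\|U\|^2=\kappa_\beta$. For $h\in\mathbb R$ and $A\in C_c^\infty$ with $\int A=0$, put

$$\tau_{A,h}(x,z)=A(x)e^{hz-h^2/2}-A(x+h).$$

Direct integration shows that $\langle\tau_{A,h},U\rangle=\langle\tau_{A,h},\psi\rangle$.

We claim that $U$ lies in the closed span of these functions. Let $W$ be orthogonal to all of them, and put $W_0=\int W\gamma_1dz$. Such $A$ are dense in $L^2(dx)$, so $\int W(x,z)\gamma_1(z-h)dz=W_0(x-h)$ for every $h$. Take Fourier transforms in $x$. Completeness of the Gaussian shift family gives $\hat W(\nu,z)=\hat W_0(\nu)e^{\nu^2/2-\mathrm i\nu z}$. For $\nu\ne0$, this is orthogonal in $z$ to $\hat U(\nu,z)=\hat\psi(\nu)(1-e^{-\nu^2/2-\mathrm i\nu z})$. This proves the claim.

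We can thus fix a finite sum $\tau=\sum_l\tau_{A_l,h_l}$ with

$$p(0)\big(2\langle\tau,\psi\rangle-\|\tau\|^2\big)\ge\kappa_\beta-\varepsilon/2.$$

In the original model, define

$$L_i(h)=\prod_{j\ne i}\frac{p_j(\xi_j-hC_{ij}/r_i)}{p_j(\xi_j)},\qquad T_i=\frac{p(0)r_i^{\beta-1}}{p(\theta_i)}\sum_l\Big[A_l\Big(\frac{\theta_i}{r_i}\Big)L_i(h_l)-A_l\Big(\frac{\theta_i}{r_i}+h_l\Big)\Big].$$

The substitution $\xi\mapsto\xi+h_l\bar Ce_i/r_i$ leaves $y$ unchanged and shows that $\mathbb E[T_i\mid y]=0$. Since $\int A_l=0$,

$$\mathbb E[T_i\varphi(\theta_j)]=\mathbf 1_{i=j}\,p(0)k_i\langle\tau,\psi\rangle.$$

By (1), the amplitude shifts in $L_i(h)$ are $O(\sqrt\delta)$. Lemma 4.1(c), the exact Gaussian formula for the noise coordinates, and (1) give $\mathbb EL_i(h)L_i(h')=e^{hh'}+o(1)$. Hence $\mathbb ET_i^2=k_i(p(0)\|\tau\|^2+o(1))$.

For $i\ne j$, the expectation $\mathbb ET_iT_j$ is a finite sum of products over coordinates. The factors outside $\{i,j\}$ have a bounded product, by (1) and Cauchy–Schwarz. The factor at $i$ pairs a likelihood ratio of shift $O(|C_{ij}|/r_j)$ with a centered function. That function has norm $O(\sqrt{k_i})$ and is supported in $|x|\lesssim\sqrt\delta$. By Lemma 4.1(c), the factor is $o(1)\sqrt{k_i}\,|C_{ij}|/r_j$. The factor at $j$ is similar. Thus

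$$\sum_{i\ne j}|b_ib_j\mathbb ET_iT_j|\le o(1)\sum_{i,j}|b_ib_j|\sqrt{k_ik_j}\,\frac{C_{ij}^2}{r_ir_j}\le o(1)\sum_ib_i^2k_i\sum_j\frac{C_{ij}^2}{c_i}=o(1).$$

Apply (3) with $T=\sum_ib_iT_i$.

*3) A nearly efficient pilot.* From now on take $g_i=\psi*\gamma_{r_i}$. Lemma 4.1(a) gives (8) with $k_i=\Omega(c_i)$. The proof of Theorem 3.4 therefore yields

$$\Xi\preceq A_\beta\,\mathrm{diag}(k_i).\tag{11}$$

Fix a large integer $m$. For small $\delta$, apply Lemma 4.2 to $C^{-1}=Q+JI$. Choose a class $G$ with $\sum_{i\in G}b_i^2k_i\le1/m$. Let $\mathcal I$ be its complement, and $I_G$ the coordinate projector on $G$. Then

$$B_G=Q+JI_G\succeq C^{-1}/(2m),\qquad\sum_{j\in G}C_{ij}^2\le2c_i/m.$$

The estimate $B_G^{-1}H^Ty/\sigma^2$ equals $\theta+\Delta^0$, where

$$\Delta^0=B_G^{-1}(H^Tn/\sigma^2-JI_G\theta)=:P^0\xi.$$

We have $P^0P^{0T}\preceq2mJC$, and the columns of $P^0$ in $\mathcal I$ vanish.

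Choose an odd $\tilde\varphi\in C_c^\infty$ with $\|\tilde\varphi-\varphi\|_2\le1/m$ and $\mathbb E\tilde\varphi'=0$. This is possible because $\mathbb E\psi\varphi=0$. Define $\Delta$ by (4) and (7). By (2), $\theta_i+\Delta_i$ is again a function of $y$. Constants hidden in $\lesssim$ may now depend on $m$, but those in $O(1/m)$ do not.

Let $\Delta_i^*$ be obtained by replacing $\tilde\varphi(\theta_j+\Delta_j^0)$ with $\tilde\varphi(\theta_j)$. It is a sum of independent terms, with variance $c_i(1+O(1/m)+o(1))$. Its non-Gaussian terms have squared weights $\lesssim\delta c_i$.

The difference $\Delta_i-\Delta_i^*$ is centered. Apply Lemma 3.3(b) and (c) to the mean and the centered part of $P_{ij}[\tilde\varphi(x+t)-\tilde\varphi(x)]$, with pilot error $\Delta^0$ and all scales equal to $\sqrt\delta$. Since $\mathbb E\tilde\varphi'=0$, we may take $a_j\lesssim|P_{ij}|\sqrt\delta$. This gives $\|\Delta_i-\Delta_i^*\|_2^2\lesssim\delta c_i$.

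By Lindeberg's theorem, $\Delta_i/r_i$ is therefore asymptotically normal, with variance $1+O(1/m)$. Its moments are bounded by Lemma 3.3(a).

*4) Upper bound.* Use the estimator (9) with this pilot. There are three contributions to the variance in (3).

*Diagonal terms.* By Lemma 4.1,

$$\|V_i(X,r_iz)\|_2^2/k_i\to d_\beta\big(\mathbb E|z+Z'|^\alpha-\tfrac12\mathbb E|Z-Z'|^\alpha\big).$$

By (8), the convergence is locally uniform and polynomially dominated. The standard Gaussian average of the limit is $\kappa_\beta$. Hence $\mathbb EV_i^2=k_i(\kappa_\beta+O(1/m)+o(1))$.

*Cross terms.* Since $|P_{ij}|/r_i\lesssim\sqrt\delta$, Taylor's formula and (8) give

$$D_jV_i=P_{ij}\zeta_j\,\partial_tV_i(\theta_i,\Delta_i-P_{ij}\zeta_j)$$

up to an $L^2$ error $\lesssim\sqrt{\delta k_i}\,|P_{ij}|/r_i$. Insert this into (5), and condition on all variables except $\theta_i,\theta_j$. The main term factors into two expressions of the form $\mathbb E_{\theta_i}[\zeta_i\partial_tV_i(\theta_i,t)]$.

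Here $|\zeta_i-\tilde\psi(\theta_i)|\lesssim|\Delta_i^0|$, with $\tilde\psi(x)=Jx+\tilde\varphi(x)$. The function $\psi\tilde\psi-\tilde\psi'$ is even, hence orthogonal to $\psi$. Stein's identity therefore gives

$$\big|\mathbb E[\tilde\psi(X)\partial_tV_i(X,t)]\big|=\big|\mathbb E[(\psi\tilde\psi-\tilde\psi')(X)\,(g_i(X+t)-\psi(X))]\big|\lesssim\sqrt{k_i}\,\langle t\rangle_i.$$

Each factor is thus $\lesssim(r_i+|\Delta_i^0|)\sqrt{k_i}\,\langle t\rangle_i/r_i$. It follows that

$$|\mathbb EV_iV_j|\lesssim\sqrt\delta\,\sqrt{k_ik_j}\,C_{ij}^2/(r_ir_j).$$

As in step 2, the weighted sum of the cross terms is $o(1)$.

*The terms $h_i$.* Put $R(t)=\mathbb E[\psi(X)(\psi(X+t)-\psi(X))]$. By (10), $h_i'=-R*\gamma_{r_i}$. The function $R$ is even, and a change of variables in $R(-t)$ gives

$$2R(t)=\int(p'(x+t)-p'(x))(\psi(x+t)-\psi(x))\,dx.$$

By Lemma 4.1(c), the ratio $|R(t)|/\|\psi(X+t)-\psi(X)\|_2$ tends to zero with $t$. It is always at most $\sqrt J$. Increasing $q$ by one, we obtain $|R(t)|\le o(1)\sqrt{k_i}\,\langle t\rangle_i$. Lemma 3.3(b) then gives $\mathrm{Var}\sum_ib_ih_i(\Delta_i)=o(1)$.

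Finally, use (11) for the coordinates in $G$. The triangle inequality yields

$$\sqrt{b^T\Xi b}\le\sqrt{\kappa_\beta+O(1/m)+o(1)}+\sqrt{A_\beta/m}.$$

Let $\delta\to0$, and then $m\to\infty$. ∎

*Remark 4.4:* Taking $K=M=1$ identifies $\kappa_\beta\Omega$ with the asymptotic value of $\Xi$ in a scalar Gaussian channel. In this sense the coordinates decouple. Comparison with Theorem 3.4 also shows that $\omega\asymp\Omega$ on $(0,1]$. Table I therefore gives the order of the gap at every noise level.

## V. PRIORS WITH INFINITE FISHER INFORMATION

Let $p$ be generalized normal with $0<\beta\le1/2$. For $0<s\le1$, put

$$\lambda(s)=s^{\beta-1/2}\quad(\beta<1/2),\qquad\lambda(s)=\log(e/s)\quad(\beta=1/2).$$

The function $s\lambda(s)$ is increasing and concave, and $\lambda(s)\le2\sqrt A\,\lambda(As)$ for $1\le A\le1/s$. Define $s_{\rm av}$ and $s_{\max}$ by

$$s_{\rm av}=\frac1K\mathrm{Tr}\,(Q+\lambda(s_{\rm av})I)^{-1},\qquad s_{\max}=\max_i\big[(Q+\lambda(s_{\max})I)^{-1}\big]_{ii}.$$

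Each equation has a unique solution in $(0,1]$, as one sees by dividing it by $s$. Call $H$ *balanced* if $(Q+tI)^{-1}$ has constant diagonal for all $t>0$. In that case $s_{\rm av}=s_{\max}$.

The characteristic function $\chi$ of $p$ is a multiple of a symmetric $\beta$-stable density. It is therefore positive, with $\chi(\nu)\asymp(1+|\nu|)^{-1-\beta}$ [18].

*Lemma 5.1:* For $0<\tau\le1$, there are functions $u,g_0,g_1$ such that, for all $t$,

$$\mathbb Eg_1(X+t)=u(t),\qquad\mathbb Eg_0(X+t)=t\,u(t),\qquad|u(t)-1|\le2|t|/\sqrt\tau,$$

$$\|g_0(X+t)\|_2^2+\tau\|g_1(X+t)\|_2^2\lesssim1/\lambda(\tau).$$

**Proof.** Let $\mu$ be the probability density proportional to $(1+\nu^2)^{-\beta}\eta(\sqrt\tau\nu)$. Here $\eta$ is a smooth even cutoff, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. The normalizing constant is $\asymp\lambda(\tau)$. Set

$$u(t)=\int\mu\cos(\nu t)\,d\nu,\qquad g_1(x)=\int\frac\mu\chi\cos(\nu x)\,d\nu,\qquad g_0(x)=-\int\frac{\mu'}\chi\sin(\nu x)\,d\nu.$$

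The first three claims follow by direct integration. On the support of $\mu$, both $(\mu'/\chi)^2$ and $\tau(\mu/\chi)^2$ are $\lesssim\lambda(\tau)^{-2}(1+|\nu|)^{-2\beta}$. Since $p$ is bounded, Plancherel's theorem gives the last claim. ∎

**Theorem 5.2:** For a generalized normal prior with $0<\beta\le1/2$, and all $H,\sigma$,

$$s_{\rm av}\ \lesssim\ \frac1K\mathrm{Tr}\,\Sigma\ \lesssim\ s_{\max},$$

with constants depending only on $\beta$. In particular, the bounds match for balanced dictionaries.

**Proof.** In each part, $A$ is a large constant chosen last.

*1) Lower bound.* Let $\mathsf h$ denote differential entropy. Gibbs' inequality and the Fourier representation of $|x|^\beta$ give

$$\mathsf h(X+\sqrt sZ)-\mathsf h(X)\lesssim\mathbb E\big(|X+\sqrt sZ|^\beta-|X|^\beta\big)\asymp\int\frac{(1-e^{-s\nu^2/2})\chi(\nu)}{|\nu|^{1+\beta}}\,d\nu\lesssim s\lambda(s).$$

Take $s=s_{\rm av}$ and $L=(Q+\lambda(s)I)^{-1}/A$. Since $L^{-1}\succeq Q$, observing $\theta+\mathcal N(0,L)$ is more informative than observing $y$. Its MMSE matrix $\Sigma'$ satisfies $\Sigma'\preceq\Sigma$ and $\Sigma'\preceq L$. Subadditivity of entropy, the Gaussian maximum-entropy property and concavity give

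$$-\log\det(L^{-1}\Sigma')\le2\sum_i\big[\mathsf h(X+\sqrt{L_{ii}}Z)-\mathsf h(X)\big]\lesssim K(s/A)\lambda(s/A).$$

Using $1-x\le-\log x$ and $\|L\|\le1/(A\lambda(s))$, we get $\mathrm{Tr}(L-\Sigma')\lesssim A^{-1/2}Ks/A$. For large $A$, this is at most half of $\mathrm{Tr}L=Ks/A$.

*2) Upper bound.* Consider an auxiliary problem with an unknown vector $w$ and any $Q\succeq0$. The independent observations are $z\sim\mathcal N(Qw,Q)$ and $o_i=w_i+\theta_i$ for $i\in G$. We prove the following claim.

*Suppose that $B=Q+\lambda(s)I_G\succ0$ and $(B^{-1})_{ii}\le s$ on $G$. Then some randomized estimator has a centered error with covariance $\preceq AB^{-1}$. This error is a function of the noises and the randomization only.*

If $\lambda(s)\le A$, the estimator $B^{-1}(z+\lambda(s)I_Go)$ suffices. Otherwise $s<4/A^2$, and we deduce the claim at $s$ from the claim at $144s$. This recursion terminates.

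Since $s\lambda(s)\le4/A$, Lemma 4.2 gives three parts with $B_l=Q_l+\lambda(s)I_{G_l}\succeq B/6$. Draw independent $n_l\sim\mathcal N(0,Q_l)$. Then the vectors $z_l=n_l+Q_lQ^+(z-n_1-n_2-n_3)$ are independent, with laws $\mathcal N(Q_lw,Q_l)$.

For $l=1,2$, we have $Q_l+\lambda(144s)I_{G_l}\succeq B/144$. The claim at $144s$ provides estimates $\hat w^l=w-\Delta^l$ with independent centered errors of covariance $\preceq144AB^{-1}$. On $G$, their variances are $\lesssim As$, and their covariance matrices have norm $\lesssim A/\lambda(s)$.

Take $\tau=A^{3/2}s\le1$ in Lemma 5.1. For $i\in G_3$, form

$$\tilde o_i=\hat w_i^2+g_0(o_i-\hat w_i^1)-(\hat w_i^2-\hat w_i^1)\,g_1(o_i-\hat w_i^1).$$

Given the two estimates, the errors $\tilde o_i-w_i$ are independent. Their expected conditional variances are $\lesssim(1+As/\tau)/\lambda(\tau)\lesssim A^{3/4}/\lambda(s)$. Their conditional means are exactly $\Delta_i^2(u(\Delta_i^1)-1)$, where superscripts label the estimates.

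This vector of means is centered. Its covariance is the entrywise product of $\mathrm{Cov}(\Delta^2)$ with a positive semidefinite matrix whose diagonal is $\lesssim As/\tau$. By Schur's inequality, its norm is $\lesssim A^{1/2}/\lambda(s)$.

Hence $B_3^{-1}(z_3+\lambda(s)I_{G_3}\tilde o)$ has a centered error with covariance at most a constant times $A^{3/4}B^{-1}$. For large $A$, this proves the claim.

Apply the claim with $s=s_{\max}$ and $G=\{1,\dots,K\}$. Because the error does not involve $w$, we may set $w=-\theta$, $o=0$ and $z=-H^Ty/\sigma^2$. This gives $\Sigma\preceq A(Q+\lambda(s_{\max})I)^{-1}$. ∎

## VI. APPLICATION TO RANDOM DICTIONARIES AND FRI SIGNALS

### A. Large random dictionaries

Let $H$ have i.i.d. centered sub-Gaussian entries of variance $1/M$, with $M/K\to\rho$, and let $\beta>1/2$, $\beta\ne2$. Let $e(z)$ be the positive solution of $1/e=z+1/(1+e/\rho)$. The Marchenko–Pastur law and the usual Schur-complement argument [19] give, almost surely,

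$$\max_i|c_i-c|\to0,\quad c=\sigma^2e(J\sigma^2),\qquad\frac1K\mathrm{Tr}\,C^2\to d=-\sigma^4e'(J\sigma^2).$$

By Theorem 4.3, every limit point of $\mathrm{Tr}\,\Sigma/K$ equals $c+(\kappa_\beta+o(1))\,d\,\Omega(c)$ as $c\to0$.

For $\rho>1$, the regime of [1], the Laplacian gap per amplitude is therefore asymptotic to

$$4\sqrt{2/\pi}\,\Big(\frac\rho{\rho-1}\Big)^{7/2}\sigma^5\qquad(\sigma\to0).$$

For $\rho=1$, the MMSE per amplitude is asymptotic to $\sigma/\sqrt J$, whereas the LMMSE error is asymptotic to $\sigma$. These expansions agree with the decoupling formula of [3].

### B. Streams of Dirac impulses

Consider $K$ impulses on a regular periodic grid, observed through a periodic sinc kernel that retains $M<K$ Fourier modes. After normalization, $H$ has orthonormal rows and columns of equal norm. The following conclusions hold for every such $H$.

Put $\epsilon=1-M/K$ and let $\sigma\to0$. For Laplacian amplitudes, Theorem 4.3 gives

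$$\frac1K\mathrm{Tr}\,\Sigma=\frac\epsilon2\Big(1+(2+o(1))\sqrt{\epsilon/\pi}\Big)\qquad(\epsilon\to0),$$

uniformly in $K$ and $H$. The BCRB per amplitude is $\epsilon/2$, and the LMMSE error is $\epsilon$. Bounds with $K>M$ were set aside in [1]. Here such a bound is asymptotically exact, and the whole 3 dB difference is a loss of the linear estimator.

For $\beta<1/2$, Theorem 5.2 gives $\mathrm{Tr}\,\Sigma/K\asymp\epsilon^{2/(1+2\beta)}$. For $\beta=1/2$, it gives $\mathrm{Tr}\,\Sigma/K\asymp\epsilon/\log(e/\epsilon)$.

## VII. CONCLUSION

For independent amplitudes with finite Fisher information and all moments, the BCRB matrix and one scalar function of the prior determine the gap to the oracle MMSE, up to constants. For generalized normal priors with $\beta>1/2$, the constant is exact when all coordinatewise bounds are small. For $\beta\le1/2$, a scale-dependent information replaces the Fisher information.

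All results assume a known support. The estimators in Sections IV and V use partitions whose existence is not proved algorithmically. For $\beta\le1/2$, matching bounds for unbalanced dictionaries remain open.

## REFERENCES

[1] R. Boyer, R. Couillet, B.-H. Fleury and P. Larzabal, "Large-system estimation performance in noisy compressed sensing with random support: a Bayesian analysis," *IEEE Trans. Signal Process.*, vol. 64, no. 21, pp. 5525–5535, 2016.

[2] H. L. Van Trees and K. L. Bell, Eds., *Bayesian Bounds for Parameter Estimation and Nonlinear Filtering/Tracking*. Wiley–IEEE Press, 2007.

[3] D. Guo and S. Verdú, "Randomly spread CDMA: asymptotics via statistical physics," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[4] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

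[5] J. Barbier, N. Macris, A. Maillard and F. Krzakala, "The mutual information in random linear estimation beyond i.i.d. matrices," arXiv:1802.08963.

[6] R. A. Fisher, "Theory of statistical estimation," *Proc. Cambridge Philos. Soc.*, vol. 22, 1925.

[7] B. Efron, "Defining the curvature of a statistical problem (with applications to second order efficiency)," *Ann. Statist.*, vol. 3, 1975.

[8] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[9] M. Akahira, "Second order asymptotic optimality of estimators for a density with finite cusps," *Ann. Inst. Statist. Math.*, vol. 40, 1988.

[10] L. Bacharach, C. Fritsche, U. Orguner and E. Chaumette, "Some results on tighter Bayesian lower bounds on the mean-square error," arXiv:1907.09509.

[11] P. J. Huber, "Robust regression: asymptotics, conjectures and Monte Carlo," *Ann. Statist.*, vol. 1, 1973.

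[12] E. Mammen, "Asymptotics with increasing dimension for robust regression with applications to the bootstrap," *Ann. Statist.*, vol. 17, 1989.

[13] L. Lei, P. J. Bickel and N. El Karoui, "Asymptotics for high dimensional regression M-estimates: fixed design results," arXiv:1612.06358.

[14] A. Katsevich, "Improved dimension dependence in the Bernstein–von Mises theorem via a new Laplace approximation bound," arXiv:2308.06899.

[15] S. Gupta, J. C. H. Lee, E. Price and P. Valiant, "Finite-sample maximum likelihood estimation of location," arXiv:2206.02348.

[16] A. W. Marcus, D. A. Spielman and N. Srivastava, "Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem," *Ann. of Math.*, vol. 182, 2015.

[17] B. Efron and C. Stein, "The jackknife estimate of variance," *Ann. Statist.*, vol. 9, 1981.

[18] V. M. Zolotarev, *One-Dimensional Stable Distributions*. American Mathematical Society, 1986.

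[19] R. Couillet and M. Debbah, *Random Matrix Methods for Wireless Communications*. Cambridge University Press, 2011.
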